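# Dropout Time as a Source-Confounding Proxy in Proximal Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal difference-in-differences combines a trial with external controls through two proxies of a latent confounder. With complete outcomes, the source-confounding proxy is needed only in the external data. With outcomes missing at random given latent factors, the existing estimators need it in the trial as well. We ask whether the times at which trial participants later drop out can take its place, and at what cost.

Suppose that dropout follows a proportional frailty model with unspecified frailty law and baseline hazard. If dropout is timed continuously over some window, the trial-period mean is identified without any proxy. Suppose further that outcomes are bounded, that the remaining bridge functions lie in known classes of root-$n$ complexity, and that every latent stratum is retained with probability at least $e^{-\ell}$. With $n$ trial controls and at least as many external controls, the minimax error for the long-term control mean under unlimited follow-up is
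$$n^{-1/2}\exp\big\{2\sqrt{\ell\log n/\pi}\big\}$$
to within a factor of order $\log n$. Under a finite window it is $n^{-1/2}\exp\{(c+o(1))\log n/\log\log n\}$ for an explicit $c$. With finitely many visits identification fails in general, and we bound the remaining error from both sides. One estimator, which uses no dropout model, attains all the upper bounds. The accompanying confidence interval has finite-sample coverage even if the frailty model is false.

## 1 Introduction

### 1.1 Background

When the control arm of a randomized controlled trial (RCT) crosses over to treatment, its long-term untreated outcome is lost. Park et al. (2026) recover the mean of that outcome from an external control (EC). They assume that untreated trends are parallel given covariates $X$ and a latent factor $U$. They adjust for $U$ with a trend-confounding proxy $W$ and a source-confounding proxy $Z$. A practical attraction of their method is that $Z$ need not be recorded in the trial.

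This attraction disappears when outcomes are missing. Under their condition of missingness at random given latent factors (MARL), the trial's own mean is confounded by $U$, and their estimators require $Z$ in the RCT. A completed trial can seldom go back and measure it.

MARL itself suggests a substitute. It makes attendance independent of the outcomes and of $W$ given $(U,X)$, which is just what is asked of $Z$. Moreover, an open-label extension keeps recording attendance long after the trial-period outcome is measured. Among those who provide that outcome, the time of later dropout therefore carries information about $U$.

The substitution is not automatic. The proxy is informative only among those who stayed, and an exact source-confounding bridge based on it generally does not exist. We show that under proportional frailty the substitution nevertheless works, and that it costs less than any power of $n$.

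### 1.2 Related Work and Limitations

Table 1 compares what is required of the trial.

**Proximal inference.** Identification and root-$n$ theory rest on measured proxies (Miao et al., 2018; Kallus et al., 2021; Cui et al., 2024). Functionals of a non-unique bridge can be estimated at the root-$n$ rate when a second bridge, or representer, exists (Bennett et al., 2023; Li et al., 2023). That second bridge is what our setting lacks.

**Shared-parameter models.** Linking outcome and dropout through a latent variable goes back to Wu and Carroll (1988) and Follmann and Wu (1995). Tsonaka et al. (2009) leave the latent distribution unspecified but keep parametric models given it. Sasaki (2015) constructs a proxy from additional panel periods. Frailty law and baseline hazard cannot be separated without further structure (Elbers and Ridder, 1982; Liu, 2026), and we do not attempt to separate them.

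**Extrapolation to nonrespondents.** Surveys extrapolate from reluctant respondents to nonrespondents (Alho, 1990; Lin and Schaeffer, 1995). Pattern-mixture models likewise regress outcomes on dropout time (Hogan et al., 2004). These methods posit a model for the extrapolation. We are not aware of minimax theory for this step under a nonparametric frailty.

**Stable analytic continuation.** Our finite-window bound uses polynomial extrapolation, as in Demanet and Townsend (2019) and Batenkov et al. (2019). Brown and Grabovsky (2024) show that mixtures of exponentials with unbounded rates cannot be stably extrapolated to the left. We must extrapolate to the left, and latent positivity is what bounds the rates. The reduction to a modulus of continuity follows Donoho and Liu (1991). Our unlimited-follow-up bound uses rational functions of the kind used by Newman (1964).

*Table 1. Requirements on the trial.*

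| Method | Missing outcomes | $Z$ in the RCT | Dropout model | Error |
|---|---|---|---|---|
| Park et al., main estimator | none | not needed | none | $n^{-1/2}$ |
| Park et al., MARL estimator | MARL | needed | none | $n^{-1/2}$ |
| This paper | MARL, dropout timed continuously | not needed | bounded frailty | $n^{-1/2+o(1)}$ |

### 1.3 Contributions

- First, under proportional frailty and continuously timed dropout, we identify the trial-period mean with no proxy, bridge function or completeness condition (Section 3).
- Second, when the remaining bridges lie in known classes, we give an estimator and a confidence interval that use $Z$ only in the EC. Coverage requires no model for dropout given $(U,X)$ (Section 4).
- Third, under those bridge conditions and a bounded frailty, we determine the minimax rate for both unlimited and finite follow-up, including the constant in the exponent. The estimator attains these rates, up to a power of $\log n$ in the first case and to first order in the exponent in the second. It needs no knowledge of the baseline hazard or of $\ell$ (Section 5).
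- Finally, we quantify the failure of identification under finitely many visits. We also extend the finite-window rate to smooth non-proportional hazards (Section 5).

## 2 Statistical Framework

### 2.1 Problem Statement

We observe independent i.i.d. samples of $n$ RCT controls ($S=1$) and $N\ge n$ external controls ($S=0$). Expectations in the two cohorts are $\mathbb E_1$ and $\mathbb E_0$. Let $Y^s_t$, $t\in\{\mathrm{pre},0\}$, be the untreated potential outcome under study $s$ in the trial period and the extension period. The target is $\tau=\mathbb E_1[Y_0^1]$.

In the RCT, write $Y=Y_{\rm pre}$. It is measured at time $t_{\rm pre}$ and observed if the dropout time $T$ exceeds $t_{\rm pre}$. We also observe $(W,X)$ and the attendance indicators $\mathbf 1\{T>t\}$ for $t$ in a set $\mathcal T$ whose least element is $t_{\rm pre}$.

In the EC, write $D=Y_0-Y_{\rm pre}$, and let $R$ indicate that both outcomes are observed. We observe $(W,X,Z,R,RD)$.

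**Assumption 2.1 (Latent structure).**

1. Observed outcomes equal the corresponding potential outcomes, and $Y_t^s\perp S\mid U,X$. The drift $\mathbb E[Y_t^1-Y_t^0\mid U,X]$ does not depend on $t$. The RCT law of $(U,X)$ is absolutely continuous with respect to its EC law.
2. $W\perp S\mid U,X$. In the EC, each of $W$ and $D$ is independent of $(Z,R)$ given $(U,X)$.
3. In the RCT, each of $W$ and $Y$ is independent of $T$ given $(U,X)$.

Parts 1 and 2 are inherited from Park et al. Part 3 extends their MARL condition from two missingness indicators to the dropout time. As in their model, $W$ and $Y$ may be dependent given $(U,X)$. Part 1 gives
$$\tau=\mathbb E_1[Y]+\mathbb E_1\big[\mathbb E_0(D\mid U,X)\big].\tag{1}$$

**Assumption 2.2 (Bridge functions).** There are $h,d$ in a known class $\mathcal H$, and $q$ in a known class $\mathcal Q$, such that
$$\mathbb E_1[Y-h(W,X)\mid U,X]=0,\qquad \mathbb E_0[D-d(W,X)\mid U,X]=0,$$
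$$\mathbb E_0[R\,q(Z,X)\,g(W,X)]=\mathbb E_1[g(W,X)]\quad\text{for all bounded }g.$$

These are the trial-level bridge, the trend bridge and the EC source bridge of Park et al., the last up to normalization. They need not be unique. We assume no source bridge within the trial. By (1), $\tau=\mathbb E_1[h+d]$.

**Assumption 2.3 (Regularity).** The variables $Y,D$ and the functions in $\mathcal H$ are bounded by $1$ in absolute value. For a known $K\ge1$, the functions in $\mathcal Q$ are bounded by $K$. Each class $\mathcal F$ among $\mathcal H$, $\mathcal Q$ and the products $\mathcal H\cdot\mathcal Q$ satisfies
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le k}\zeta_if(o_i)\Big|\le K\sqrt k$$
for all $k$ and all points $o_1,\dots,o_k$, where the $\zeta_i$ are independent random signs.

The complexity condition holds for bounded linear classes and for balls in reproducing kernel Hilbert spaces with bounded kernels.

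### 2.2 Dropout with a Proportional Frailty

**Assumption 2.4 (Proportional frailty).** In the RCT,
$$\mathbb P(T>t\mid U,X)=\exp\{-V\Lambda(t)\}.$$
Here $V\in[0,\ell]$ is an unknown function of $(U,X)$. The function $\Lambda$ is unknown, nondecreasing and right-continuous, with $\Lambda(0)=0$ and $\Lambda(t_{\rm pre})=1$.

The factor $U$ may have any dimension, and $V$ need not be smooth in it. The bound on $V$ is uniform latent positivity: every stratum provides its outcome with probability at least $e^{-\ell}$. The baseline hazard may change arbitrarily at crossover, but $V$ may not.

Follow-up enters only through $\mathcal S=\Lambda(\mathcal T)$. We consider three cases:

- unlimited follow-up, $\mathcal S=[1,\infty)$;
- a finite window, $\mathcal S=[1,\rho]$ with $\rho>1$;
- finitely many visits, $\mathcal S=\{1=s_1<\dots<s_k\}$.

## 3 Nonparametric Identification

**Theorem 3.1.** Consider the laws under which $Y$ is integrable, $Y\perp T\mid U,X$ in the RCT, and Assumption 2.4 holds with $V$ required only to be finite. Suppose that $\mathcal S$ contains a nondegenerate interval. Then the joint law of the attendance indicators and $Y\mathbf 1\{T>t_{\rm pre}\}$ determines $\mathbb E_1[Y]$.

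If also Assumption 2.1 holds, $D$ is bounded, and bounded bridges $d,q$ exist, then $\tau=\mathbb E_1[Y]+\mathbb E_0[Rq(Z,X)D]$ is identified without $Z$ in the RCT.

The proof shows that $\mathbb E_1[Y\mathbf 1\{T>t\}]$ is an analytic function of the retention rate $\mathbb P(T>t)$. Neither $\Lambda$ nor the law of $V$ has to be recovered.

One cannot obtain an estimator by setting $Z=T$ in the existing theory. To see why, suppose there are no covariates. A source bridge would be a function $q_1$ with $\mathbb E_1[q_1(T)\mathbf 1\{T>t_{\rm pre}\}\mid U]=1$. If $q_1$ is bounded, the left side is an analytic function of $V>0$ that tends to zero as $V\to\infty$. It therefore cannot equal one on a set with a positive accumulation point. In particular, no bounded bridge exists for a continuous frailty.

## 4 Estimation and Inference

Let $\mathbb P_n$ and $\mathbb P_N$ denote the RCT and EC sample means. For $g\in\mathcal H$ define
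$$M_n(g)=\sup_{t\in\mathcal T}\big|\mathbb P_n[\{Y-g(W,X)\}\mathbf 1\{T>t\}]\big|,$$
$$M'_N(g)=\sup_{f\in\mathcal Q}\big|\mathbb P_N[Rf(Z,X)\{D-g(W,X)\}]\big|.$$
The second criterion is the minimax criterion of Kallus et al. (2021). The first uses the attendance indicators as critics, so it is unchanged by increasing transformations of time.

Let $\hat h$ and $\hat d$ minimize $M_n$ and $M'_N$ over $\mathcal H$ to within $n^{-1/2}$. The estimator is
$$\hat\tau=\mathbb P_n[\hat h+\hat d].$$

For inference we invert the two criteria, in the manner of Anderson and Rubin (1949). Put $e_n=K\{8+\sqrt{8\log(3/\alpha)}\}/\sqrt n$. Let $I_n$ be the closed convex hull of
$$\{\mathbb P_n[g+g']:\ g,g'\in\mathcal H,\ M_n(g)\le e_n,\ M'_N(g')\le e_n\},$$
widened by $2e_n$ at each end.

For a signed measure $\nu$ on $[0,\ell]$, write $m_\nu(s)=\int e^{-vs}\,\nu(dv)$ and let $\|\nu\|$ be its total variation norm. Accuracy is governed by the modulus
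$$\omega(\varepsilon)=\sup\big\{|m_\nu(0)|:\ \|\nu\|\le1,\ \ |m_\nu(s)|\le\varepsilon\text{ for all }s\in\mathcal S\big\}.$$

**Theorem 4.1.** Suppose Assumptions 2.1–2.3 hold.

(i) For every $N\ge n\ge1$, $\mathbb P(\tau\in I_n)\ge1-\alpha$.

(ii) If Assumption 2.4 also holds, then
$$\mathbb E|\hat\tau-\tau|\le2\,\omega(9K/\sqrt n)+13K/\sqrt n.$$
With probability at least $1-\alpha$, the length of $I_n$ is at most $4\omega(e_n)+12e_n$.

The frailty model is thus used to bound the length of the interval, and is not needed for its validity. An empty interval rejects Assumptions 2.1–2.3 at level $\alpha$.

## 5 Minimax Rates

Let $\mathcal R_n$ be the infimum over estimators of the largest mean absolute error for $\tau$, over all laws satisfying Assumptions 2.1–2.4 with given $\ell>0$ and $\mathcal S$. The lower bounds need the classes to be nontrivial. We assume that $W$ may take the values $\pm1$, that $\mathcal H$ contains $0$, $w$ and $-w$ on these values, and that $1\in\mathcal Q$.

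**Theorem 5.1.** The following hold uniformly in $N\ge n$, with constants depending only on $\ell$, $K$ and $\mathcal S$.

(i) *Unlimited follow-up.* Let $r_n=n^{-1/2}\exp\{2\sqrt{\ell\log n/\pi}\}$. For large $n$,
$$c\,r_n/\log n\ \le\ \mathcal R_n\ \le\ C\,r_n\log n.$$

(ii) *Finite window.* Let $\beta=(\sqrt\rho+1)/(\sqrt\rho-1)$. Then
$$\mathcal R_n=n^{-1/2}\exp\Big\{\big(\tfrac12\log\beta+o(1)\big)\frac{\log n}{\log\log n}\Big\}.$$

(iii) *Finitely many visits.* The target is not identified at some laws, and
$$\frac14\prod_{j=1}^k\frac{\ell s_j}{2k+\ell s_j}\ \le\ \mathcal R_n\ \le\ \frac{2}{k!}\prod_{j=1}^k\ell s_j+\frac C{\sqrt n}.$$

The estimator $\hat\tau$ attains all three upper bounds. The lower bounds hold even if $\Lambda$ is known and $h$ is known up to sign.

By Theorem 4.1, the upper bounds in (i) and (ii) also bound the length of $I_n$ with probability $1-\alpha$, up to a constant depending on $\alpha$. Conversely, for $\alpha\le1/8$, any uniformly valid interval has worst-case expected length at least a constant times the lower bounds.

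Parts (i) and (ii) show that the root-$n$ rate is out of reach, but only by a subpolynomial factor. This may be unexpected. We have assumed nothing about the strength of $T$ as a proxy, and an arbitrarily weak proxy ordinarily rules out any uniform rate. Here one frailty drives both the missingness and the proxy. A residual that is nearly invisible in later dropout must also have been nearly irrelevant to earlier dropout.

Part (iii) with $k=2$ covers the two missingness indicators of Park et al. In our model these cannot replace $Z$. For small $\ell$, however, the limiting error is of exact order $\ell^k$, so each further visit gains one power of the dropout rate. The case $k=1$, in which no dropout is seen after $t_{\rm pre}$, shows that Assumptions 2.1–2.3 alone do not identify $\tau$.

Proportionality can be relaxed without changing the estimator.

**Proposition 5.2.** Let $\mathcal S=[1,\rho]$. In Assumption 2.4, replace $e^{-Vs}$ by a survival curve $F_{U,X}(s)$ with $F_{U,X}(0)=1$.

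(i) If $|F^{(j)}_{U,X}|\le\ell^j$ on $[0,\rho]$ for all $j\ge0$, then Theorem 5.1(ii) holds for the enlarged model.

(ii) If the curves extend to entire functions bounded on each disc by a fixed constant depending on the disc, then the worst-case error of $\hat\tau$ is at most $n^{-1/2+o(1)}$.

Part (i) covers dropout by absorption of a latent Markov chain whose jump rates, on the scale $s$, depend on $(U,X)$ and total at most $\ell/2$ from each state. Part (ii) covers log-hazards that are linear in $s$ with a bounded latent intercept and slope. Both allow hazards to cross.

## 6 Discussions

Under the stated assumptions, attendance during the extension can stand in for a proxy that the trial never measured. The practical implication is that exact dropout times are worth recording after the primary endpoint.

Several limitations remain. The proxy $Z$ is still needed in the EC, and dropout must not respond to the realized outcome given $(U,X)$. The rates are worst-case statements, the constants in $I_n$ are conservative, and we have not studied numerical performance. Theorem 5.1(i) leaves a logarithmic gap. Finally, Theorem 3.1 does not use $W$, whereas our estimator does. We do not know whether the rate $n^{-1/2+o(1)}$ survives when $\Lambda$ is unknown and no bridge $h$ exists.

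## References

- Alho, J. M. (1990). Adjusting for nonresponse bias using logistic regression. *Biometrika* 77.
- Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20.
- Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. arXiv:1806.09749.
- Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Inference on strongly identified functionals of weakly identified functions. *COLT*.
- Borwein, P., Erdélyi, T. and Zhang, J. (1994). Müntz systems and orthogonal Müntz–Legendre polynomials. *Trans. Amer. Math. Soc.* 342.
- Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
- Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *JASA* 119.
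- Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. arXiv:1605.09601.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* 19.
- Elbers, C. and Ridder, G. (1982). True and spurious duration dependence. *Rev. Econ. Stud.* 49.
- Follmann, D. and Wu, M. (1995). An approximate generalized linear model with random effects for informative missing data. *Biometrics* 51.
- Hogan, J. W., Lin, X. and Herman, B. (2004). Mixtures of varying coefficient models for longitudinal data with discrete or continuous nonignorable dropout. *Biometrics* 60.
- Kallus, N., Mao, X. and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776.
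- Lin, I.-F. and Schaeffer, N. C. (1995). Using survey participants to estimate the impact of nonparticipation. *Public Opin. Q.* 59.
- Liu, X. (2026). What do survival data identify about individuals? arXiv:2603.24276.
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.
- Park, S., Yang, S., Lipkovich, I., Ye, W. and Shan, M. (2026). Proximal difference-in-differences for causal learning under confounding and outcome drift. arXiv:2611.10310.
- Sasaki, Y. (2015). Heterogeneity and selection in dynamic panel data. *J. Econometrics* 188.
- Tsonaka, R., Verbeke, G. and Lesaffre, E. (2009). A semi-parametric shared parameter model to handle nonmonotone nonignorable missingness. *Biometrics* 65.
- Wu, M. C. and Carroll, R. J. (1988). Estimation and comparison of changes in the presence of informative right censoring by modeling the censoring process. *Biometrics* 44.

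## A Notation

Throughout, $L=\log(1/\varepsilon)$, and $c,C$ are positive constants that may change between lines. We write $m$ for $m_\nu$, and $P_k$ for the Chebyshev polynomial of degree $k$. Suprema and approximate minimizers are assumed measurable.

The modulus $\omega$ is nondecreasing. It is concave because the constraints are jointly convex in $(\nu,\varepsilon)$ and symmetric in $\nu$. Hence $\omega(x\varepsilon)\le x\,\omega(\varepsilon)$ for $x\ge1$.

## B Proof of Theorem 3.1

If $\mathbb P(T>t_{\rm pre})=1$, then $Y$ is always observed. Otherwise $\mathbb P(V>0)>0$. Put $F(s)=\mathbb E_1[e^{-sV}]$ and $M(s)=\mathbb E_1[Ye^{-sV}]$. Both are continuous on $[0,\infty)$ and analytic on $(0,\infty)$, where $F'<0$. Thus $\psi=M\circ F^{-1}$ is analytic on $(F(\infty),1)$, and $\psi(1-)=\mathbb E_1[Y]$.

Conditional independence gives
$$\mathbb E_1[Y\mathbf 1\{T>t\}]=\psi\big(\mathbb P(T>t)\big),\qquad t\in\mathcal T.$$
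The arguments on the right fill a nondegenerate interval. Two laws with the same observed distribution therefore have functions $\psi$ that agree on an interval. By the identity theorem they agree up to $1$, so the two laws have the same $\mathbb E_1[Y]$.

Next, Assumption 2.1(2) and the equation for $d$ give $\mathbb E_0[Rf(Z,X)(D-d)]=0$ for every bounded $f$. Therefore
$$\mathbb E_0[Rq(D-g)]=\mathbb E_1[d-g]\quad\text{for all bounded }g.\tag{2}$$
Since $W\perp S\mid U,X$, the last term of (1) equals $\mathbb E_1[d]$. Taking $g=0$ in (2) completes the proof. ∎

## C Proof of Theorem 4.1

Let $\xi_1,\xi_2,\xi_3$ be the largest absolute deviations between sample and population means over, respectively,
$$\{(Y-g)\mathbf 1\{T>t\}\},\qquad\{Rf(D-g)\},\qquad\{g\},$$
where $g\in\mathcal H$, $f\in\mathcal Q$ and $t\in\mathcal T$. The second is computed in the EC and the others in the RCT. We use the symmetrization, contraction and Lévy inequalities (Ledoux and Talagrand, 1991).

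For $\xi_1$, symmetrize and order the sample by decreasing $T$. The sums indexed by $t$ become partial sums, and Lévy's inequality gives
$$\mathbb E\xi_1\le\frac4n\,\mathbb E\sup_g\Big|\sum_{i\le n}\zeta_i\{Y_i-g(W_i,X_i)\}\Big|\le\frac{8K}{\sqrt n}.$$
Symmetrization and contraction give $\mathbb E\xi_2\le4K/\sqrt N$ and $\mathbb E\xi_3\le2K/\sqrt n$. All the functions involved are bounded by $2K$. By the bounded differences inequality, the event $\mathcal E=\{\max_j\xi_j\le e_n\}$ has probability at least $1-\alpha$.

**Part (i).** By Assumptions 2.1 and 2.2, the population moments vanish at $h$ and $d$. Hence $M_n(h)\le\xi_1$ and $M'_N(d)\le\xi_2$. On $\mathcal E$ the pair $(h,d)$ is therefore accepted, and $|\mathbb P_n[h+d]-\tau|\le2e_n$. So $\tau\in I_n$.

**Part (ii).** For $g\in\mathcal H$, define $\nu(A)=\frac12\mathbb E_1[(h-g)\mathbf 1\{V\in A\}]$. Then $\|\nu\|\le1$. Assumption 2.1(3) and the equation for $h$ give
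$$2m(\Lambda(t))=\mathbb E_1[(Y-g)\mathbf 1\{T>t\}],\qquad 2m(0)=\mathbb E_1[h-g].$$
Combining this with (2), we have for all $g,g'\in\mathcal H$ that
$$|\mathbb P_n[g+g']-\tau|\le2\omega\Big(\frac{M_n(g)+\xi_1}2\Big)+M'_N(g')+\xi_2+2\xi_3.\tag{3}$$
For the estimator, $M_n(\hat h)\le\xi_1+n^{-1/2}$ and $M'_N(\hat d)\le\xi_2+n^{-1/2}$. Taking expectations in (3) and using Jensen's inequality gives the risk bound. On $\mathcal E$, every accepted pair makes the right side of (3) at most $2\omega(e_n)+4e_n$. This gives the length bound. ∎

## D Proof of Theorem 5.1

### D.1 A Rational Function

One construction serves both sides of part (i). For $b>0$ and small $\gamma>0$, let $J=\lceil\gamma^{-2}\rceil$ and
$$x_j=(j-\tfrac12)\gamma,\qquad v_j=b\operatorname{sech}x_j,\qquad B_j(z)=\prod_{i\le j}\frac{z-v_i}{z+v_i}\qquad(j\le J).$$
Write $B=B_J$ and $\lambda=\pi^2/(2\gamma)$, and define $a>0$ by $a^2=2\sum_jv_j$.

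**Lemma D.1.** For all sufficiently small $\gamma$:

(a) $|a^2-2b\lambda/\pi|\le4b$;

(b) $\prod_{i\ne j}(v_i+v_j)/|v_i-v_j|\le e^\lambda$ for every $j$;

(c) $|B(v)|\le C\lambda^2e^{-\lambda}$ for $\gamma b\le v\le b$.

*Proof.* The function $\operatorname{sech}$ decreases on $[0,\infty)$, has integral $\pi/2$, and is at most $2e^{-x}$. Comparing sum and integral shows that $\sum_j\operatorname{sech}x_j$ is within $2$ of $\pi/(2\gamma)$. This is (a).

Let
$$\chi(x)=\log\coth(|x|/2)=2\sum_{i\text{ odd}}e^{-i|x|}/i.$$
It is positive and decreasing in $|x|$, and $\int_0^\infty\chi=\pi^2/4$. For $v=b\operatorname{sech}x$,
$$\log\frac{v+v_j}{|v-v_j|}=\chi(x-x_j)+\chi(x+x_j).$$
The points $\pm x_j$ form an arithmetic progression with step $\gamma$. The logarithm of the product in (b) is therefore at most $2\sum_{i\ge1}\chi(i\gamma)\le\lambda$.

In (c) we have $0\le x\le\log(2/\gamma)$, and we may assume that $x$ is not a point of the progression. For small $\gamma$, at least $\lfloor1/(2\gamma^2)\rfloor$ of its points lie on each side of $x$. The $i$th nearest on either side is within $i\gamma$. Hence
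$$-\log|B(v)|\ge\frac2\gamma\int_\gamma^{1/(2\gamma)}\chi\ge\lambda-2\log(3/\gamma)-C.$$
The last step uses $\chi(x)\le\log(3/x)$ on $(0,1]$ and $\int_y^\infty\chi\le\pi^2e^{-y}/4$. ∎

### D.2 Upper Bounds

By Theorem 4.1 it suffices to bound $\omega$. Let $\|\nu\|\le1$, and suppose $|m|\le\varepsilon$ on $\mathcal S$.

**Unlimited follow-up.** For large $L$, take $\delta=L^{-1/2}$, $b=\ell+\delta$ and $\lambda=L+\sqrt L$. Lemma D.1(a) gives
$$a=\sqrt{2\ell L/\pi}+O(1).\tag{4}$$
In particular $a>2b$. On the circle $|z|=a$,
$$\sum_j2|\operatorname{artanh}(v_j/z)|\le\frac a{1-b^2/a^2}\le a+b.$$
It follows that $|e^z/B_j(z)|\le e^{2a+b}$ on that circle for every $j$.

Define
$$\Phi_j(v)=\frac{\sqrt{2v_j}\,B_{j-1}(v)}{v+v_j},\qquad\alpha_j=\frac{\sqrt{2v_j}}{2\pi i}\oint_{|z|=a}\frac{e^z\,dz}{B_{j-1}(z)(z-v_j)},\qquad\Phi=\sum_j\alpha_j\Phi_j.$$
The $\alpha_j$ are real, and $|\alpha_j|\le2\sqrt{2v_j}\,e^{2a+b}$.

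The $\Phi_j$ are the Laplace transforms of an orthonormal system in $L^2(0,\infty)$, the exponential form of the Müntz–Legendre system (Borwein et al., 1994). This can be checked by Plancherel's theorem. Indeed $|B_j|=1$ on the imaginary axis, which gives unit norms. For $i<j$, the function $\Phi_j(z)\Phi_i(-z)$ is analytic and $O(|z|^{-2})$ in the right half-plane, which gives orthogonality. Thus $\Phi$ is the Laplace transform of a function $\varphi$ with $\|\varphi\|_2\le2ae^{2a+b}$.

Telescoping gives
$$\frac{1-B(v)/B(z)}{z-v}=\sum_j\frac{B_{j-1}(v)}{B_{j-1}(z)}\,\frac{2v_j}{(v+v_j)(z-v_j)}.$$
Multiply by $e^z$ and integrate over the circle. For $0\le v\le b$ we obtain
$$e^v-\Phi(v)=\frac{B(v)}{2\pi i}\oint_{|z|=a}\frac{e^z\,dz}{B(z)(z-v)}.$$
Since $\gamma b\le\delta$ for large $L$, Lemma D.1(c) yields
$$\sup_{\delta\le v\le b}|1-e^{-v}\Phi(v)|\le Ce^{2a}\lambda^2e^{-\lambda}\le C\varepsilon e^{2a}.\tag{5}$$
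On the other hand, Fubini's theorem and the Cauchy–Schwarz inequality give
$$\Big|\int e^{-(v+\delta)}\Phi(v+\delta)\,\nu(dv)\Big|=\Big|\int_0^\infty\varphi(s)e^{-\delta(1+s)}m(1+s)\,ds\Big|\le\frac{\varepsilon\|\varphi\|_2}{\sqrt{2\delta}}.$$
By (5), the integral on the left is within $C\varepsilon e^{2a}$ of $m(0)$. With (4), this proves
$$\omega(\varepsilon)\le C\varepsilon L^{3/4}\exp\{2\sqrt{2\ell L/\pi}\}.$$
Taking $\varepsilon=n^{-1/2}$ gives the upper bound in (i).

**Finite window.** We have $|m^{(j)}|\le\ell^j$ on $[0,\infty)$. The Taylor polynomial of degree $k$ at zero therefore approximates $m$ on $[0,\rho]$ to within $(\ell\rho)^{k+1}/(k+1)!$. By Chebyshev's extremal inequality, a polynomial of degree $k$ bounded by $1$ on $[1,\rho]$ has absolute value at zero at most $P_k(\frac{\rho+1}{\rho-1})\le\beta^k$. Hence
$$|m(0)|\le\beta^k\Big\{\varepsilon+\frac{(\ell\rho)^{k+1}}{(k+1)!}\Big\}.\tag{6}$$
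The least $k$ for which the second term is at most $\varepsilon$ satisfies $k\sim L/\log L$. Taking $\varepsilon=n^{-1/2}$ gives the upper bound in (ii).

**Finitely many visits.** Interpolate $m$ at $s_1,\dots,s_k$ and evaluate at zero. The Lagrange remainder formula gives $\omega(\varepsilon)\le C\varepsilon+\prod_j(\ell s_j)/k!$, which is the upper bound in (iii).

### D.3 Two Hypotheses

Fix a nonzero $\nu$ on $[0,\ell]$ with $\|\nu\|\le1$, and fix $\delta\in(0,\ell]$. Let $G$ be the equal mixture of $|\nu|/\|\nu\|$ and a point mass at $\delta$. Put $\mu=\frac14\,d\nu/dG$, so that $|\mu|\le\frac12$.

Take $X$ and $Z$ constant. In both cohorts let $U=V\sim G$, and under two hypotheses set
$$\mathbb P_\pm(W=w,Y=y\mid U)=\tfrac14\{1+\mu(U)(w\pm y)\},\qquad w,y\in\{-1,1\}.$$
In both periods let $Y_t^1=Y$ and $Y_t^0=0$, and set $R=1$. Let $\sigma$ be an independent unit exponential variable divided by $V$. For any fixed admissible $\Lambda$, put $T=\inf\{t:\Lambda(t)\ge\sigma\}$. Then $T>t$ exactly when $\sigma>\Lambda(t)$.

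Assumptions 2.1–2.4 hold with $h=\pm w$, $d=0$ and $q=1$. The EC data have the same law under both hypotheses, and
$$\tau_\pm=\pm m(0)/4.$$

**Lemma D.2.** Let $\mathcal S=[1,\rho]$, and define
$$\Delta=\int_1^\rho\frac{m'(s)^2}{\delta e^{-\delta s}}\,ds+e^{\delta\rho}m(\rho)^2.$$
For unlimited follow-up take $\rho=\infty$, omit the last term, and assume $\nu(\{0\})=0$. If $\Delta\le1/n$, then $\mathcal R_n\ge|m(0)|/14$.

*Proof.* We may reveal $\sigma$ whenever $\sigma\le\rho$. On $\{\sigma\le1\}$ the outcome is missing, and the two laws of $(\sigma,W)$ agree.

The density of $\sigma$ is $p(s)=\int ve^{-vs}\,G(dv)\ge\frac12\delta e^{-\delta s}$. On $1<s\le\rho$, the joint densities of $(\sigma,W,Y)$ are
$$p_\pm(s,w,y)=\tfrac14\big\{p(s)-\tfrac14(w\pm y)m'(s)\big\},$$
and $|m'|\le2p$. Therefore
$$\sum_{w,y}(\sqrt{p_+}-\sqrt{p_-})^2\le\sum_{w,y}\frac{(p_+-p_-)^2}{p_++p_-}\le\frac{m'(s)^2}{4p(s)}.$$
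By the same calculation, the event $\{\sigma>\rho\}$ contributes at most $m(\rho)^2/\{4\mathbb P(\sigma>\rho)\}$.

The squared Hellinger distance for one participant is thus at most $\Delta/2$. For the whole sample it is at most $1/2$, so the total variation distance is at most $2^{-1/2}$. Le Cam's two-point inequality gives risk at least $(1-2^{-1/2})|m(0)|/4\ge|m(0)|/14$. ∎

In the same pair, an interval with coverage $1-\alpha$ contains both $\tau_+$ and $\tau_-$ with probability at least $1-2\alpha-2^{-1/2}$ under $\mathbb P_+$. This is positive for $\alpha\le1/8$, which proves the statement on expected length.

### D.4 Lower Bounds

Set $\varepsilon=n^{-1/2}$.

**Unlimited follow-up.** Take $\delta=L^{-1/2}$, $b=\ell-\delta$ and $\lambda=L-\sqrt L$. Equation (4) holds again. Expand in partial fractions and define $\varphi$ by
$$1-B(z)=\sum_j\frac{c_j}{z+v_j},\qquad\varphi(s)=\sum_jc_je^{-v_js}.$$
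We need three estimates.

First, Lemma D.1(b) gives $|c_j|\le2v_je^\lambda$. Hence $\sum_j|c_j|\le a^2e^\lambda$.

Second, each factor of $B(iy)$ has modulus one and lies within $2v_j/|y|$ of $1$. Thus $|1-B(iy)|\le\min(2,a^2/|y|)$, and Plancherel's theorem gives $\|\varphi\|_2^2\le2a^2$.

Third, for $u>b$,
$$1+\sum_j\frac{c_j}{u-v_j}=B(-u)=\exp\Big\{2\sum_j\operatorname{artanh}(v_j/u)\Big\}.$$
The exponent is a power series in $1/u$ with nonnegative coefficients and leading term $a^2/u$. Comparing coefficients gives $\sum_jc_jv_j^{k-1}\ge a^{2k}/k!$ for all $k\ge1$. Consequently $\varphi(-x)\ge0$ for $x\ge0$, and
$$\int_0^1\varphi(-x)\,dx\ge\sum_{k\ge1}\frac{a^{2k}}{(k!)^2}=I_0(2a)-1\ge c\,a^{-1/2}e^{2a},\tag{7}$$
where $I_0$ is the modified Bessel function.

Now put $\kappa=\varepsilon\sqrt\delta/(\sqrt2\,a)$. Let $\nu$ have mass $\kappa c_je^{v_j}/(v_j+\delta)$ at each point $v_j+\delta\in(0,\ell]$. For large $n$,
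$$\|\nu\|\le\kappa e^\ell\delta^{-1}a^2e^\lambda\le CL^{3/4}e^{-\sqrt L}\le1.$$
By construction $-m'(s)=\kappa e^{-\delta s}\varphi(s-1)$, so $\Delta\le2\kappa^2a^2/\delta=\varepsilon^2$. Since $m(\infty)=0$, the Cauchy–Schwarz inequality gives $|m(1)|\le\sqrt\Delta\le\varepsilon$. Integrating $-m'$ over $[0,1]$ and using (7) and (4),
$$m(0)\ge c\,\kappa a^{-1/2}e^{2a}-\varepsilon\ge c\,\varepsilon L^{-1}\exp\{2\sqrt{2\ell L/\pi}\}.$$
Lemma D.2 gives the lower bound in (i).

**Finite window.** Let $\eta=\ell/k$, and define
$$y(s)=\frac{2e^{-\eta s}-e^{-\eta}-e^{-\eta\rho}}{e^{-\eta}-e^{-\eta\rho}},\qquad m(s)=\kappa P_k(y(s)).$$
The function $y$ is the transform of a measure on $\{0,\eta\}$ with norm at most $Ck$. By the Chebyshev recurrence, $m=m_\nu$ for a measure on $\{0,\eta,\dots,\ell\}$ with $\|\nu\|\le\kappa(C'k)^k$.

On $[1,\rho]$ we have $|y|\le1$ and $|y'|\le C$. Also $|P_k'|\le k^2$ on $[-1,1]$. With $\delta=\ell$, this gives $\Delta\le C\kappa^2k^4$.

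Choose the largest $k$ with $(C'k)^k\le\sqrt n$, so that $k\sim L/\log L$. Choose $\kappa=c\,\varepsilon k^{-2}$ with $c$ small. Then $\|\nu\|\le1$ and $\Delta\le1/n$. Finally $y(0)=\frac{\rho+1}{\rho-1}+O(1/k)$, so $m(0)\ge c\,\kappa\beta^k$. Lemma D.2 gives the lower bound in (ii).

**Finitely many visits.** Again let $\eta=\ell/k$. The function
$$\Big(1-\frac s{s_j}\Big)\frac{1-e^{-\eta s}}{\eta s}$$
is the transform of a measure on $[0,\eta]$ with norm $1+2/(\eta s_j)$. It equals one at zero and vanishes at $s_j$. Convolving these $k$ measures and normalizing gives $\nu$ on $[0,\ell]$ with $\|\nu\|\le1$ and
$$m(s_1)=\dots=m(s_k)=0,\qquad m(0)=\prod_j\frac{\ell s_j}{2k+\ell s_j}.$$
For each $j$,
$$\mathbb P_\pm(\sigma>s_j,W=w,Y=y)=\tfrac14\big\{\mathbb P(\sigma>s_j)+\tfrac14(w\pm y)m(s_j)\big\}.$$
The two observed laws therefore coincide, while their targets are $\pm m(0)/4$. This proves the lower bound in (iii) and the failure of identification. ∎

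## E Proof of Proposition 5.2

In Appendix C, the function $m$ becomes $m(s)=\frac12\mathbb E_1[(h-g)F_{U,X}(s)]$. It inherits the bounds assumed for the curves $F_{U,X}$. Redefine $\omega$ over the convex, symmetric class of functions satisfying those bounds. Inequality (3) and the conclusions of Theorem 4.1 are then unchanged.

For (i), the derivation of (6) used only the derivative bounds, so the upper bound persists. The lower bound persists because the model contains that of Assumption 2.4.

For (ii), fix $r\ge2\rho$. Cauchy's estimates bound the Taylor remainder of degree $k$ on $[0,\rho]$ by $C_r(\rho/r)^{k+1}$. Use this remainder in (6), with $k=\lceil L/\log(r/\rho)\rceil$. We obtain
$$\omega(\varepsilon)\le C_r\,\varepsilon^{\,1-\log\beta/\log(r/\rho)}.$$
Since $r$ can be taken arbitrarily large, the worst-case error is at most $n^{-1/2+o(1)}$. ∎
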